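# Monte Carlo Tree Search With Refining State Abstractions Can Miss the Most Likely Outcome Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction refining adapts Monte Carlo tree search (MCTS) to stochastic domains. It merges each sampled successor into the nearest child, provided the two are within a radius that shrinks with use. On finite state spaces it is consistent, because every possible successor eventually enters the tree. We ask whether a likely successor still enters the tree when it is surrounded by continuous noise. It need not. With radii $\kappa n^{-a}$ and uniform or Gaussian noise on the line, a successor of probability $0.99$ can stay out forever, and the sharp threshold is $a=1$. For noise of bounded density in $\mathbb R^D$, the worst-case threshold is $a=1/D$. With polynomial radii, a one-step search converges under every transition law exactly when the reward is continuous. No schedule of radii, however fast, is consistent for all bounded rewards, even on $[0,1]$. Finally, one extra coin flip per merge restores consistency without any continuity assumption.

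## 1 Introduction

A tree search in a stochastic domain can keep only some of the successors it samples. Progressive widening [4] chooses them by counting visits. Sokota, Ho, Ahmad and Kolter [13] proposed choosing them by geometry. Their method, abstraction refining, merges a sample into the nearest child if the two are close and otherwise makes it a new child. The more a child is used, the smaller its radius becomes.

Sokota et al. prove that the method is consistent for policy evaluation in finite processes. Their argument rests on one observation, their Lemma 0: a successor of positive probability is eventually added, because it wears down the radius of any child that absorbs it. The method, however, is meant for transitions with infinite support. These often mix discrete and continuous outcomes, as when an actuator either sticks or moves by a noisy amount. Does a likely successor still get into the tree?

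Unfortunately, it may not. When a radius shrinks slowly, the first points to be uncovered are those farthest from the existing children. A little noise is enough to put a new child there. The new child has a fresh, large radius, and it can take over the likely successor before that successor is uncovered. This handover can repeat forever.

We make four contributions.

1. We find the exact exponent at which this happens for ordinary noise on the line. Below it, the probability of missing the successor can approach the largest possible value (Proposition 1).
2. We find the worst-case threshold in every dimension, and characterize the rewards for which polynomial schedules are always consistent (Proposition 2).
3. We show that every schedule is inconsistent on some one-step problem in $[0,1]$ (Proposition 3).
4. We give a repair that leaves the merging rule unchanged and needs no continuity (Proposition 4).

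The main experiments in [13] use the exponent $a=0.1$, which is on the failing side of the threshold in dimensions one through nine.

## 2 Background

We consider finite-horizon Markov reward processes (MRPs) with a Borel transition kernel $\mathcal T$, a bounded Borel reward $\mathcal R$, and a separable metric state space $(\mathcal S,d)$. On $\mathbb R^D$ the metric is Euclidean, and $\lambda$ is Lebesgue measure.

### 2.1 Abstraction Refining

A *schedule* is a strictly decreasing sequence $\epsilon_1,\epsilon_2,\dots$ tending to zero. It is *polynomial* if $\epsilon_n=\kappa n^{-a}$ with $\kappa,a>0$.

A node with successor law $\mu$ draws independent samples $X_1,X_2,\dots\sim\mu$. Each child has a count $N$ and a *radius* $\epsilon_N$. A sample is compared with its nearest child, with ties going to the oldest. If their distance is less than that child's radius, the sample is *abstracted* into the child, whose count increases by one. Otherwise, or if there are no children, the sample is *added* as a child with count one.

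We write $Y_t$ for the child selected or created at iteration $t$, and $K_n$ for the number of children after $n$ iterations. A *configuration* is a list of children with their counts. A point is *exposed* if it would be added were it sampled next. Put

$$m(r)=\min\{N\ge1:\epsilon_N\le r\}.$$

A point at distance $r>0$ from its nearest child is exposed exactly when that child's count is at least $m(r)$. For a polynomial schedule, $m(r)=\lceil(\kappa/r)^{1/a}\rceil$.

### 2.2 One-Step Problems

Our negative results need only one transition, with law $\mu$, followed by a terminal reward $f$ that is evaluated exactly. The true value and the search's estimate are then

$$v=\int f\,d\mu,\qquad V_n=\frac1n\sum_{t\le n}f(Y_t).$$

## 3 Inconsistency of Abstraction Refining

### 3.1 A Likely Outcome That Is Never Added

Fix $p\in(0,1)$ and a noise law $\nu$ on $\mathbb R$. Let $P_z$ describe the search with successor law $\mu_z=p\delta_z+(1-p)\nu$, and put

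$$\operatorname{miss}(z)=P_z(z\text{ is never added}).$$

The first sample is always added, so $\operatorname{miss}(z)\le1-p$.

**Proposition 1.** *Let $\epsilon_n=\kappa n^{-a}$.*

*(i) If $a<1$ and $\nu\ge b\lambda$ on an open interval $I$ for some $b>0$, then $\operatorname{miss}(z)>0$ for almost every $z\in I$.*

*(ii) If in addition $I=(0,1)$ and $\nu(I)=1$, then $\int_0^1\operatorname{miss}(z)\,dz\to1-p$ as $\kappa\to\infty$.*

*(iii) If $a\ge1$ and $\nu$ has a bounded density, then $\operatorname{miss}(z)=0$ for every $z$.*

For Gaussian noise, (i) covers almost every $z\in\mathbb R$. The limit in (ii) is equivalent to fixing the schedule and shrinking the spatial scale of the transition.

We run the searches for all $z$ together. Take independent $B_t\sim\operatorname{Bernoulli}(p)$ and $W_t\sim\nu$, and let $X_t=z$ if $B_t=1$ and $X_t=W_t$ otherwise. A *covered gap* is an interval $(u,w)\subset I$ between adjacent children that both have radius at least $(w-u)/2$. For $a<1$, $\beta=(1-p)b$ and $0<\delta\le1/8$, define

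$$\psi(g,\delta)=3\exp\!\Big(-\tfrac12\beta\delta^2\kappa^{1/a}g^{1-1/a}\Big),\qquad \Psi(g,\delta)=\sum_{k\ge0}\psi\Big((5/8)^kg,\ \frac{\delta}{(k+1)^2}\Big).$$

Both functions increase with $g$. Since $(8/5)^{k(1/a-1)}$ grows exponentially, dominated convergence shows that $\Psi(g,\delta)\to0$ as $g\to0$, and also as $\kappa\to\infty$.

*Proof.* (i) Let $Z=\{z\in I:\operatorname{miss}(z)=0\}$, and fix $x\in I$. Take $N$ so large that $\ell=\epsilon_N$ satisfies $(x-\ell,x+\ell)\subset I$ and $\Psi(2\ell,1/32)\le1/4$. Let $E$ be the event that $B_1=\dots=B_{N+1}=0$ and

$$W_1,\dots,W_N\in(x-\ell,x-\ell/2),\qquad W_{N+1}\in(x+\ell/2,x+\ell).$$

This event has positive probability. On $E$, whatever $z$ is, the children at time $N+1$ are $W_1$, with count $N$, and $W_{N+1}$, with count one. They bound a covered gap whose length is between $\ell$ and $2\ell$. Lemma 2 with $\delta=1/32$ gives

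$$\int_{x-\ell}^{x+\ell}P_z(z\text{ is never added}\mid E)\,dz\ge\ell/2.$$

The integrand vanishes on $Z$, so $Z$ fills at most three quarters of $(x-\ell,x+\ell)$. This holds for all large $N$, so $x$ is not a density point of $Z$. By the Lebesgue density theorem, $\lambda(Z)=0$.

(ii) Condition on $B_1=0$ and $W_1=u$. Put $\ell=1-u$, fix $\delta\le1/8$, and take $\kappa\ge1$. Until a child appears to the right of $u$ or the radius of $u$ falls to $(1-2\delta)\ell$, every $z\in(u,1-2\delta\ell)$ is abstracted into $u$. Up to that stopping time, the searches for all these $z$ coincide.

By Lemma 1, with probability at least $1-\psi(2,\delta)$ a child $w$ appears first. Then $w>1-2\delta\ell$, and $(u,w)$ is a covered gap. Lemma 2 gives

$$\int_u^1P_z(z\text{ is added}\mid B_1=0,W_1=u)\,dz\le2\delta+\psi(2,\delta)+8\delta+\Psi(1,\delta).$$

The same bound holds on $(0,u)$. Average over $u$, let $\kappa\to\infty$, and then let $\delta\to0$. The claim follows because $P(B_1=0)=1-p$.

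(iii) Here $n\,\nu((z-\epsilon_n,z+\epsilon_n))=O(n^{1-a})$ is bounded, so Lemma 3 applies. □

All lemmas are proved in the appendix. The first two assume the setting of (i).

**Lemma 1.** *Start from a configuration with a covered gap of length $g$. For every $z$, with probability at least $1-\psi(g,\delta)$, a child is added to the gap while both endpoints still have radius greater than $(1/2-\delta)g$. In that case, the first such child is within $\delta g$ of the midpoint.*

*In the setting of (ii), suppose the rightmost child $u$ has radius at least $\ell=1-u$. With probability at least $1-\psi(2\ell,\delta)$, a child is added to $(u,1)$ while $u$ still has radius greater than $(1-2\delta)\ell$.*

**Lemma 2.** *Start from a fixed configuration with a covered gap $(u,w)$ of length $g$. Then*

$$\frac1g\int_u^wP_z(z\text{ is ever added})\,dz\le8\delta+\Psi(g,\delta).$$

**Lemma 3.** *For any schedule and state space, suppose $\mu(\{z\})>0$ and $\sup_n n\,\mu\{x:0<d(x,z)<\epsilon_n\}<\infty$. Then $z$ is added almost surely.*

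It follows that arbitrarily little contamination can destroy the finite-state guarantee of [13].

**Corollary 1.** *Fix $a<1$, $\eta\in(0,1)$ and $k\ge1$. Draw $z_1,\dots,z_k$ independently and uniformly from $(0,1)$. Let $f$ be the indicator of these points, and let*

$$\mu=\frac{1-\eta}{k}\sum_i\delta_{z_i}+\eta\operatorname{Unif}(0,1).$$

*Then $v=1-\eta$, but $P(\limsup_nV_n\le1/k)\to1$ as $\kappa\to\infty$.*

*Proof.* Apply Proposition 1(ii) to $z_i$, conditionally on the other points. It shows that the probability that $X_1\ne z_i$ and $z_i$ is later added tends to zero. Hence, with probability tending to one, at most one $z_i$ is ever a child. By Lemma 4, that child's upper limiting share of the visits is at most $\mu((z_i-r,z_i+r))$ for every $r>0$. It is therefore at most $1/k$. □

The failure carries over to control. Offer a choice between a sure reward of $p/2$ and a transition with law $\mu_z$ that pays one at $z$ and zero elsewhere. The second action is better. Yet when $z$ is missed, every return from that action is zero, under any selection policy and any budget.

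### 3.2 Higher Dimensions and General Rewards

**Proposition 2.** *Let $\epsilon_n=\kappa n^{-a}$ and $\mathcal S=\mathbb R^D$.*

*(i) The point $z$ is added almost surely under every law $p\delta_z+(1-p)\nu$, with $p>0$ and $\nu$ of bounded density, if and only if $aD\ge1$.*

*(ii) A bounded Borel reward $f$ satisfies $V_n\to v$ almost surely under every law $\mu$ if and only if $f$ is continuous.*

Part (ii) holds for every $a>0$. It applies, for example, to the indicator of a half-space.

*Proof.* (i) If $aD\ge1$, apply Lemma 3. If $aD<1$, translate $z$ to $0$ and apply Lemma 5, with the remaining mass spread uniformly over $\bigcup_kH_k$. Then $q_k$ is proportional to $4^{-kD}$, so the hypothesis of that lemma holds.

(ii) Put $\Delta_n=\sum_{t\le n}(f(Y_t)-f(X_t))$. By the strong law of large numbers, $V_n\to v$ is almost surely equivalent to $\Delta_n=o(n)$.

Suppose $f$ is continuous, and let $\omega_r(x)=\sup_{|y-x|<r}|f(y)-f(x)|$. Lemma 4 gives $\limsup_n|\Delta_n|/n\le\int\omega_r\,d\mu$. This bound tends to zero with $r$.

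Now suppose $f$ is discontinuous, say at $0$. Choose $\eta>0$ and $y_j\to0$ with $|f(y_j)-f(0)|\ge\eta$. Write $y_j=16^{-k_j}e_j$, with $k_j$ an integer and $1\le|e_j|<16$. After passing to a subsequence, the $k_j$ are positive and strictly increasing, and $|e_j-e|\le|e|/100$ for some $e\ne0$. In the notation of Lemma 5, $y_j\in H_{2k_j}$.

Let $u_k=y_j$ if $k=2k_j$, and otherwise let $u_k$ be the center of $H_k$. Take

$$\mu=\tfrac12\delta_0+\sum_kq_k\delta_{u_k},\qquad q_k\propto(k+1)^{-2}.$$

Each $u_k$ is isolated in the support, so by Lemma 3 it is eventually added. From then on, $Y_t=X_t$ whenever $X_t=u_k$. Since the tails of $\sum_kq_k$ vanish, the terms with $X_t\ne0$ contribute $o(n)$ to $\Delta_n$.

Work on the event in Lemma 5. Let $S_n=\#\{t\le n:X_t=0\}$, so that $S_n\sim n/2$. The lemma's bounds on the counts give

$$S_{T_{k+1}}\le\sum_{j\le k}m(1.1r_j)=O(4^{k/a}),\qquad T_{k+1}-T_k\ge m(1.3r_k)-1=\Omega(4^{k/a}).$$

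Hence $S_{T_{k+1}}-S_{T_k}\ge cT_{k+1}$ for some $c>0$ and all large $k$. When $k=2k_j$, all these samples are abstracted into $y_j$. Therefore

$$|\Delta_{T_{k+1}}-\Delta_{T_k}|\ge(\eta c-o(1))\,T_{k+1}$$

for infinitely many $k$, and $\Delta_n$ is not $o(n)$. □

**Lemma 4.** *For a polynomial schedule and any law on $\mathbb R^D$, almost surely $K_n=o(n)$ and $\#\{t\le n:|X_t-Y_t|\ge r\}=o(n)$ for every $r>0$.*

**Lemma 5.** *Let $\epsilon_n=\kappa n^{-a}$, let $e\in\mathbb R^D$ be nonzero, and put $r_k=4^{-k}|e|$. Let $H_k$ be the closed ball with center $(-1/4)^ke$ and radius $r_k/100$. Suppose that $\mu(\{0\})=1/2$, that the remaining mass lies in $\bigcup_{k\ge0}H_k$, and that $q_k=\mu(H_k)$ satisfies $q_k4^{k/a}/k\to\infty$.*

*Then, for some $k_0$, with positive probability there are times $1=T_{k_0}<T_{k_0+1}<\cdots$ such that for every $k\ge k_0$:*

- *a child $c_k\in H_k$ is added at time $T_k$;*
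- *every sample equal to $0$ between $T_k$ and $T_{k+1}$ is abstracted into $c_k$;*
- *the count of $c_k$ at time $T_{k+1}$ lies between $m(1.3r_k)$ and $m(1.1r_k)$.*

### 3.3 Arbitrary Schedules

The failures above use radii that shrink slowly relative to their size. One might hope to avoid them with a schedule such as $2^{-n}$. There is, however, a second source of bias. A heavily used child can expose a rare point, which then captures a common point from a lightly used neighbor.

**Proposition 3.** *For every schedule and every $\eta>0$, there are a law $\mu$ on $[0,1]$ and an open set $U$ such that, for $f=\mathbf 1_U$,*

$$v\le\eta\qquad\text{and}\qquad\limsup_n\mathbb EV_n\ge\frac1{60}.$$

*In particular, no schedule gives convergence in probability for all laws and all bounded rewards.*

Call a finite subset of $\mathbb R$ *generic* if none of its points is the midpoint of two others and none of its pairwise distances equals any $\epsilon_N$. Let $J_t$ be the iteration at which $Y_t$ was added, so that $Y_t=X_{J_t}$.

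*Proof.* Start with $\mu_0=\delta_{1/2}$ and $\rho_0=1$. For $k\ge1$, apply Lemma 7 to $\mu_{k-1}$, with parameters $(\rho_{k-1}/2,\ \eta2^{-k},\ k)$. This yields $\mu_k$, $A_k$ and $n_k\ge k$. Choose $\rho_k\le\rho_{k-1}/2$ small enough for Lemma 6 to hold for the support of $\mu_k$ and for $n_k$. Require also that distinct support points of $\mu_k$ be more than $4\rho_k$ apart.

Chain the couplings to obtain $X^{(k)}\sim\mu_k$ with $|X^{(k+1)}-X^{(k)}|\le\rho_k/2$. These converge to some $X\in[0,1]$ with $|X-X^{(k)}|\le\rho_k$. Let $\mu$ be the law of $X$.

Let $U_k$ be the open $2\rho_k$-neighborhood of $A_k$, and put $U=\bigcup_kU_k$. Then $X\in U_k$ exactly when $X^{(k)}\in A_k$, so $\mu(U)\le\eta$.

Drive the searches with independent copies of the whole chain. By Lemma 6, the searches under $\mu$ and $\mu_k$ have the same $J_1,\dots,J_{n_k}$. Up to time $n_k$, whenever the second selects a child in $A_k$, the first selects one in $U_k$. Thus $\mathbb EV_{n_k}\ge1/60$ for every $k$. □

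**Lemma 6.** *For every generic set $F$ and every $n$, there is $\rho>0$ with the following property. If $x_1,\dots,x_n\in F$ and $|x_t'-x_t|\le\rho$ for all $t$, then the two sample sequences produce the same $J_1,\dots,J_n$.*

**Lemma 7.** *Let $\mu$ be a finitely supported law on $(0,1)$ with rational masses, and let $(\rho,\eta,n_0)$ be positive. There is another such law $\mu'$, with generic support, that can be coupled to $\mu$ within distance $\rho$. Moreover, there are a subset $A$ of its support and a time $n\ge n_0$ such that $\mu'(A)\le\eta$ and, under $\mu'$,*

$$\mathbb E\,\frac1n\sum_{t\le n}\mathbf 1_A(Y_t)\ge\frac1{60}.$$

## 4 Reservoir Refining

A child plays two roles. It is the reference point for measuring distances, and it stands in for the samples it absorbs. Being far from the other children qualifies a sample for the first role but biases it for the second.

We therefore separate the roles. Each child keeps its founding sample as an *anchor*, while the state that is searched is drawn uniformly from the samples assigned to the child. This is reservoir sampling [15], and it is also the merging rule of weighted ensemble simulation [9, 1].

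**Algorithm 1** Reservoir Refining

```
procedure SAMPLE(s)
  x ~ T(s)
  c ← the child of s whose anchor is nearest to x
  if c exists and d(x, anchor[c]) < ε_{N[c]} then
    N[c] ← N[c] + 1
    with probability 1/N[c]:                  (x takes over)
      if x ≠ Z[c] then Z[c] ← x; reset the subtree of c
  else
    create c with anchor[c] = Z[c] = x and N[c] = 1
  return c
```

An iteration ends at a child that is terminal, newly created or newly reset. Otherwise it continues from the state $Z_c$. A node that has drawn $n\ge1$ samples reports

$$\widetilde V_n(s)=\mathcal R(s)+\sum_c\frac{N_c}{n}\widetilde V(c),$$

where $\widetilde V(c)$ is the child's current estimate. A terminal node reports its reward. Any other node that has drawn no samples reports a bounded Borel evaluation function.

### 4.1 Consistency

**Proposition 4.** *(i) Consider a one-step problem on any separable metric space, with any schedule and any Borel $f:\mathcal S\to[0,1]$. Then $\mathbb E\widetilde V_n=v$ for every $n$. For every integer $M\ge1$,*

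$$\mathbb E(\widetilde V_n-v)^2\le\frac{M+1}{n}+\frac12\,\mathbb E\Big[(f(X_1)-f(X_2))^2\,\mathbf 1\{d(X_1,X_2)<2\epsilon_M\}\Big].$$

*Consequently, $\widetilde V_n\to v$ in mean square.*

*(ii) In every finite-horizon MRP on $\mathbb R^D$, with any polynomial schedule, $\widetilde V_n(s)$ converges in mean square to the true value $v(s)$ for every state $s$.*

*Proof.* (i) The assignment of samples to children does not depend on the coins. Given the samples, the last member of child $c$ to take over is uniform among its $N_c$ members, counting the founder as the first to take over. These choices are independent across children.

The conditional mean of $\widetilde V_n$ is therefore $n^{-1}\sum_tf(X_t)$, which has mean $v$ and variance at most $1/n$. The conditional variance is

$$\frac1{2n^2}\sum_c\sum_{i,j\in c}(f(X_i)-f(X_j))^2.$$

At most $2Mn$ ordered pairs involve one of the first $M$ members of a child. They contribute at most $M/n$. In every other pair, both members are within $\epsilon_M$ of the anchor, so $d(X_i,X_j)<2\epsilon_M$. Summing over all $i\ne j$ with this property and taking expectations proves the bound. Its last term vanishes as $M\to\infty$, by dominated convergence.

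(ii) All errors are bounded by a constant $C$, so convergence in $L^1$ suffices. We use backward induction on depth, starting from the terminal nodes, which are exact. Suppose that for every state $x$ at the next depth,

$$e_j(x):=\sup_{k\ge j}\mathbb E|\widetilde V_k(x)-v(x)|\longrightarrow0\quad\text{as }j\to\infty.$$

For each sample $i\le n$ drawn at $s$, let $\tau_i$ be the number of later members of the same child at time $n$. Condition on the samples and coins at $s$. If $i$ was the last member to take over in $c$, then $Z_c=X_i$, and its subtree has since been searched at least $\tau_i$ times using independent randomness. Its conditional expected error is at most $e_{\tau_i}(X_i)$. Averaging over the coins and samples gives, for every $j$,

$$\mathbb E\sum_c\frac{N_c}{n}|\widetilde V(c)-v(Z_c)|\le\frac1n\sum_{i\le n}\mathbb E\,e_{\tau_i}(X_i)\le\mathbb E\,e_j(X_1)+\frac{Cj\,\mathbb EK_n}{n}.$$

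The last step holds because at most $j$ members of each child have $\tau_i<j$. By Lemma 4 and dominated convergence, the right side vanishes as $n\to\infty$ and then $j\to\infty$.

Finally, part (i), applied to a rescaling of $v$, gives $\sum_c(N_c/n)v(Z_c)\to v(s)-\mathcal R(s)$ in mean square. □

In the one-step problem, the metric now affects only the variance. A good metric makes the last term in (i) small, and a bad one cannot introduce bias.

### 4.2 Runtime Analysis

Per sample, reservoir refining makes the same simulator call and nearest-neighbor query as abstraction refining. It adds one coin flip per merge and one stored state per child. Backups remain constant time per level, since only one term of $\sum_cN_c\widetilde V(c)$ changes.

The main cost is discarded work. The last takeover is uniform, so the subtree of a child with count $N$ retains on average at least half of the $N-1$ visits that followed the child's creation. This loss can compound across levels.

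## 5 Closing Discussion

**On the Scope of the Results** Proposition 1 treats one-dimensional noise and almost every location of the likely outcome. In higher dimensions, Proposition 2(i) uses a constructed density. We have not determined whether Gaussian noise has the same threshold when $D\ge2$. Proposition 4 concerns mean-square convergence in policy evaluation. We do not claim almost sure convergence or a control guarantee for the repair, and we have not tested it empirically.

**Related Work** The algorithm and its finite-state guarantee are due to Sokota et al. [13]. Our results do not contradict their theorem. They also observe experimentally that a poor distance function hurts performance. To our knowledge, the permanent omission of a likely successor, the thresholds, and the impossibility result are new.

Sparse sampling [10] and a variant of progressive widening [2] have guarantees on infinite state spaces. Kong and Indelman [11] route observations to their nearest center and obtain finite-time bounds under regularity and coverage assumptions. In these methods, the decision to add a child does not depend on where the sample lands. Nearest-neighbor substitution among independent samples in $\mathbb R^D$ is itself consistent for every bounded Borel function [5, Lemma 5.4]. The failures shown here therefore come from the rule that admits children. Hostetler et al. [8] study other ways to refine abstractions during search.

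Sampling with a shrinking exclusion radius appears in graphics [12] and in random sequential adsorption [7]. Brilliantov et al. [3] describe a limit in which adsorption always fills the largest hole, much as farthest-point clustering does [6]. Lemma 1 is an instance of this idea. Lemma 2 must also account for feedback, since the hidden successor changes the counts and hence the radii.

Merging by weighted random choice is not our idea. Aristoff [1] proves that weighted ensemble sampling is unbiased under adaptive binning, and Ting [14] uses the same replacement rule to remove bias from a streaming sketch. Proposition 4 adds the consistency analysis for refining radii and nested searches.

**Summarizing Remarks** Abstractions that become arbitrarily fine need not become correct. Abstraction refining can omit its most likely successor forever, and no schedule makes it consistent in general. Drawing each child's state from the samples it represents restores consistency.

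## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** Put $M_1=m((1-\delta)g/2)$ and $M_2=m((1-2\delta)g/2)$. Both endpoint counts start below $M_1$. While both are below $M_2$, both radii exceed $(1/2-\delta)g$, so every exposed point of the gap is within $\delta g$ of the midpoint.

The gap is sampled infinitely often. Hence, almost surely, either a child is added to it or an endpoint count reaches $M_1$. If the child comes first, we are done. Otherwise, an interval of length $\delta g/2$ next to the midpoint is exposed, and it stays exposed until a child is added to the gap. Each sample hits this interval with probability at least $\beta\delta g/2$.

Counts grow by at most one per iteration, so both stay below $M_2$ for the next $L=M_2-M_1-1$ iterations. Since $a<1$,

$$L\ge(2\kappa/g)^{1/a}\big[(1-2\delta)^{-1/a}-(1-\delta)^{-1/a}\big]-2\ge\delta(\kappa/g)^{1/a}-2.$$

The failure probability is at most $\exp(-\beta\delta gL/2)$, a bound that is trivial if $L<0$. As $\beta\delta g\le1$, this is at most $\psi(g,\delta)$.

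For the second statement, repeat the argument with $g=2\ell$, following only the count of $u$. The interval exposed at count $M_1$ is $(1-\delta\ell,1)$. □

**Proof of Lemma 2.** Put $\delta_k=\delta/(k+1)^2$ and $G_0=(u,w)$. Stage $k$ begins with a covered gap $G_k\ni z$ of length $g_k$. There are three cases.

- If $z$ is within $\delta_kg_k$ of the midpoint, we stop and record a *collision*.
- If not, and the event of Lemma 1 with parameter $\delta_k$ fails, we stop and record a *bad split*.
- Otherwise, the first child added to $G_k$ is not $z$. Stage $k+1$ begins at that moment, with $G_{k+1}$ the new gap containing $z$.

In the third case, $g_{k+1}\le(1/2+\delta_k)g_k\le5g_k/8$. The old endpoint has radius greater than $3g_k/8\ge g_{k+1}/2$, and the new endpoint has the maximal radius $\epsilon_1$. So $G_{k+1}$ is covered.

If we never stop, then $z$ is never added. For each $z$, Lemma 1 and the strong Markov property bound the probability of a bad split by $\Psi(g,\delta)$.

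To bound collisions, fix the entire sequence $(B_t,W_t)$ and vary $z$. Give each $z$ that reaches stage $k$ the word in $\{\text{left},\text{right}\}^k$ recording which halves of $G_0,\dots,G_{k-1}$ contained it. We claim that points $z,z'$ with the same word have the same configurations up to the start of stage $k$, and the same $G_k$.

Indeed, suppose the two searches agree at some time during stage $j<k$. If the next $B_t$ is zero, both receive the same sample. If it is one, they receive $z$ and $z'$. These points lie in the same half of $G_j$, so they have the same nearest child. Neither is added during this stage, so the same count increases in both searches. The stage therefore ends at the same time and with the same new child. That child lies in the central window, and $z,z'$ lie on the same side of the window. Hence they share $G_{j+1}$, which proves the claim.

It follows that at most $2^k$ intervals occur as $G_k$. Since $\sum_j\delta_j\le2\delta\le1/4$, each has length at most

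$$2^{-k}g\prod_j(1+2\delta_j)\le2^{1-k}g.$$

The set of $z$ that collide at stage $k$ thus has measure at most $2^k\cdot2\delta_k\cdot2^{1-k}g=4\delta_kg$. These bounds sum to at most $8\delta g$. Fubini's theorem completes the proof. □

**Proof of Lemma 3.** Put $p=\mu(\{z\})$, $q(r)=\mu\{x:0<d(x,z)<r\}$ and $C=\sup_nnq(\epsilon_n)$. If $m(r)\ge2$, then $r<\epsilon_{m(r)-1}$. Hence $m(r)q(r)\le C':=\max(1,2C)$ for every $r>0$.

Suppose that at some time $t\ge1$ the nearest child to $z$ is at distance $r>0$. Consider the next $m(r)$ samples that fall in the open ball of radius $r$ about $z$. If they all equal $z$, then $z$ keeps the same nearest child until it is added, and one of these samples is added. This happens with probability

$$\Big(\frac{p}{p+q(r)}\Big)^{m(r)}\ge e^{-C'/p}.$$

So, given any finite history, the conditional probability that $z$ is ever added is at least $e^{-C'/p}$. By Lévy's zero-one law, $z$ is added almost surely. □

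**Proof of Lemma 4.** The *parent* of a child is its nearest child at the time it was added, and its *birth distance* is the distance between them. The first child has birth distance $\infty$. Any two children with birth distance at least $r$ are at least $r$ apart.

Fix an integer $M$ and a ball $O$. The number of children in $O$ with birth distance at least $\epsilon_M$ is bounded. The number of children outside $O$ is at most $(\mu(O^c)+o(1))n$. Every other child has birth distance below $\epsilon_M$, so its parent has count greater than $M$.

Consider a parent with count $N$ at time $n$. Its offspring have birth distance at least $\epsilon_N$. By comparing volumes, at most $5^D$ of them have birth distance in any range $[r,2r)$. So at most $5^D(1+a\log_2N)$ have birth distance below $\epsilon_M$. Since the counts sum to $n$,

$$\limsup_n\frac{K_n}{n}\le\mu(O^c)+5^D\sup_{N>M}\frac{1+a\log_2N}{N}.$$

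Letting $O$ and $M$ grow gives $K_n=o(n)$. Each child abstracts at most $m(r)$ samples from distance $r$ or more, which proves the second claim. □

**Proof of Lemma 5.** Put $L_k=\{0\}\cup\bigcup_{j\ge k}H_j$. Suppose that $c_k\in H_k$ has just been added and is the only child in $L_k$. The centers and radii of the balls give three facts.

- Every point of $H_{k+1}$ is at distance between $1.2r_k$ and $1.3r_k$ from $c_k$.
- Every other point of $L_k$ is within $1.1r_k$ of $c_k$.
- Every $H_j$ with $j<k$ is at distance more than $3r_k$ from $L_k$.

Until another child is added in $L_k$, the nearest child of every point of $L_k$ is therefore $c_k$. While its count is below $m(1.1r_k)$, no point of $L_k\setminus H_{k+1}$ is exposed. Once its count reaches $m(1.2r_k)$, all of $H_{k+1}$ is exposed.

As in Lemma 1, a child $c_{k+1}\in H_{k+1}$ is added before the count reaches $m(1.1r_k)$, except with probability at most

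$$\exp\big(-q_{k+1}[m(1.1r_k)-m(1.2r_k)-1]\big).$$

At that time, the count of $c_k$ is at least $m(1.3r_k)$, and $c_{k+1}$ is the only child in $L_{k+1}$. The argument can therefore be repeated.

The bracket is of order $4^{k/a}$, so the hypothesis makes the failure probabilities summable. Choose $k_0$ such that $q_{k_0}>0$ and their sum from $k_0$ onward is at most $1/2$. Given $X_1\in H_{k_0}$, every stage succeeds with probability at least $1/2$. □

**Proof of Lemma 6.** On samples from $F$, the children are distinct points of $F$. Each decision compares a sample's distances to two children, or compares one such distance with some $\epsilon_N$, $N\le n$. By genericity, none of these finitely many possible comparisons is an equality. They all keep their outcomes under a sufficiently small perturbation, and the claim follows by induction on $t$. □

**Proof of Lemma 7.** Split the atoms of $\mu$ into pieces of equal mass, and move each piece by at most $\rho/2$, to obtain the uniform law on a generic set $\{b_1,\dots,b_Q\}\subset(0,1)$. Fix a rational $q$ with $0<q\le\min(\eta,1/20)$. Let $\mu'$ be the law of $b_i+r\xi$, where $i$ is uniform and the independent *label* $\xi$ has distribution

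$$P(\xi=0)=\tfrac34-q,\qquad P(\xi=4)=q,\qquad P(\xi=6)=P(\xi=9)=\tfrac18.$$

Call $b_i+r\{0,4,6,9\}$ a *cluster*, and let $A$ be the set of points with label $4$. No label is the midpoint of two others, so the support is generic for all small $r$ outside a countable set. Let $r\to0$ through such values, with $Q$ and $q$ fixed. Put $M=m(4r)$ and $n=15QM$. Both tend to infinity, and the support and coupling requirements hold for small $r$.

By Lemma 3, there is a time $n_1$ by which a search on the unperturbed points $b_i$ has added all of them with probability at least $0.99$. On that event, for small $r$, Lemma 6 shows that the search under $\mu'$ has exactly one child in each cluster at time $n_1$. The founding times do not depend on the labels. So a given cluster's child has label $0$ with conditional probability $3/4-q\ge0.7$.

For small $r$, every later sample has its nearest child in its own cluster. Fix a cluster whose child has label $0$, and count only the samples falling in that cluster after $n_1$. Their labels are independent. We follow three phases, applying the law of large numbers from the start of each.

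*Label 9 is added.* While $0$ is the only child, label $9$ is exposed whenever $4$ or $6$ is. The second child therefore has label $9$ with probability at least $(1/8)/(1/4+q)\ge0.4$. Label $9$ is exposed after at most $M$ abstractions, so a second child appears within $2M$ samples with probability $1-o(1)$.

*Label 4 is added before label 6.* With probability $1-o(1)$, the next $2M$ samples have three properties:

- fewer than $M-1$ have label $6$ or $9$;
- at least $M$ of the first $\lceil3M/2\rceil$ have label $0$;
- at least one of the remainder has label $4$.

By the first property, child $9$ keeps a radius greater than $4r$. It therefore abstracts label $6$ for as long as $4$ is not a child. The nearest child of label $4$ is $0$, at distance $4r$. By the other two properties, label $4$ is added within these $2M$ samples.

*Label 4 absorbs label 6.* The nearest child of label $6$ is now $4$, at distance $2r$. Label $6$ is abstracted into it at least until its count reaches $M$. With probability $1-o(1)$, the next $10M$ samples include at least $M$ with label $6$, so the count does reach $M$.

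The three phases use at most $14M$ samples. The cluster receives that many between times $n_1$ and $n$ with probability $1-o(1)$. Hence, for small $r$, it has a child in $A$ with count at least $M$ at time $n$ with probability at least

$$0.99\cdot0.7\cdot0.4-o(1)\ge\tfrac14.$$

Summing over the $Q$ clusters, the expected share of visits to $A$ is at least $QM/(4n)=1/60$. □
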